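\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Proof of the Batch Regret Formula\\ for Add-Constant Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Batch regret measures how well a predictor trained on $n$ batches of $\ell$ symbols performs on a further batch. Bondaschi and Gastpar showed that, for binary memoryless sources away from the boundary, add-constant predictors have batch regret $\frac12\log(1+\frac1n)+o(\frac1{n\ell})$. We give a short, self-contained proof, in which we differentiate with respect to the source parameter and integrate back from the deterministic source. It uses no Stirling formula, no central moments and no concentration inequality. It covers every positive added constant, gives an error of order $1/(\delta n^2\ell)$ at distance $\delta$ from the boundary, and applies to any finite alphabet.
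\end{abstract}

\section{Introduction}
A universal predictor must assign probabilities to future symbols while knowing only a class to which the source belongs \cite{merhav}. Under logarithmic loss, the price of this ignorance is the \emph{regret}, the excess loss over a predictor that knows the source. With the training of language models in mind, Bondaschi and Gastpar \cite{bg24} asked how large this price is when the predictor first sees $n$ independent batches of $\ell$ symbols and is then scored on one more. For a memoryless source, the training batches can be concatenated into one i.i.d.\ sequence, and their definition reads as follows.

\begin{dfn}
Let $n,\ell\geq1$ and $t=n\ell$. Let $X^t$ and $Y^\ell$ be independent sequences drawn from a memoryless source $p_\theta$. The \emph{batch regret} of a predictor $\hat p$ is
\begin{equation}
R(\hat p,\theta)\triangleq\E\left[\log\frac{p_\theta(Y^\ell)}{\hat p(Y^\ell|X^t)}\right].
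\end{equation}
\end{dfn}

The main result of \cite{bg24}, its Theorem 1, concerns the add-$\beta$ predictor with $\frac12\leq\beta\leq1$. It states that the largest batch regret over Bernoulli parameters in $[\delta,1-\delta]$ is $\frac12\log(1+\frac1n)+o(\frac1{n\ell})$, when $n,\ell\to\infty$ and $\ell/n$ has a finite limit. The purpose of this paper is to prove that theorem by simpler means.

The difficulty lies in the expected logarithm of a shifted binomial count. The usual approach expands the logarithm around the mean of the count. The precision needed here then calls for central moments up to order four, and for control of the remainder when the count is far from its mean. We differentiate in the success probability instead. After rescaling, the derivative is the expectation of a function of the count that \emph{tends to a constant}. It is therefore enough to know that the count is large, and its fluctuations never have to be computed.

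\emph{Notation.} Logarithms are natural. In Section II, $O(g)$ stands for a quantity of absolute value at most $Cg$, where $C$ depends on $\beta$ alone. Such bounds hold for all admissible values of the other variables. Under $\E_{m,u}$, the variable $K$ is $\mathrm{Binomial}(m,u)$.

\subsection{Related work}
For $\beta=\frac12$, the leading term goes back to Krichevsky's sample-based codes, see \cite{kt}. Reznik and Szpankowski \cite{rs,reznik} refined it for a fixed source. The proof in \cite{reznik} combines Stirling's series, inverse factorial moments and Flajolet's singularity analysis of binomial sums \cite{flajolet}.

The proof in \cite{bg24} builds on Xie and Barron \cite{xie}. It writes the batch regret as a difference of two full-sequence regrets, applies Stirling's formula to each, and bounds four kinds of terms, one of them through a fourth-order Taylor expansion. The bounds displayed there leave an error of order $1/t$ in each of the two regrets, so a further cancellation is needed to reach $o(1/t)$.

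The closest work is the extended version \cite{bg26}. Its Theorem~4 allows every $\beta>0$ and has error $O_{\beta,\delta}(1/(n^2\ell))$. We prove this stronger form, with explicit dependence on $\delta$. Our first step, the decomposition into next-symbol regrets, is also in \cite[Eq.~(45)]{bg26}. The authors describe their expansion as closely related to the techniques of \cite{xie}. We have not seen the appendix that contains its proof, so we make no line-by-line comparison with it.

The tools we use are classical. The next-symbol regret was studied by Krichevsky \cite{krichevsky}, and through Bernstein polynomials by Braess and Sauer \cite{braess}. Differentiating in the parameter and integrating back is used for Poisson and binomial entropies in \cite{adell}, together with central moments. Our argument was suggested by the exact formula for the expected harmonic number of a binomial count, see \cite[Sec.~1.2.7]{knuth} and \cite[Prop.~II.2]{mesner}. The bound \eqref{eq:inverse} is standard and is also used in \cite{bg24}. What we add is the reduction of the theorem to that single bound, by means of identity \eqref{eq:key}.

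\subsection{Overview}
Section II proves the theorem for binary sources, and then the companion result of \cite{bg24} on the boundary. Section III applies the same computation to larger alphabets. None of the proofs relies on a cited result. The Markov sources of \cite[Sec.~III]{bg24} are not considered here.

\section{Binary memoryless sources}
Let $p_\theta$ generate i.i.d.\ bits, each equal to one with probability $\theta$, and fix $\beta>0$. The add-$\beta$ predictor is the product $\hat p_\beta(y^\ell|x^t)=\prod_{i=1}^\ell\hat p_\beta(y_i|x^t,y^{i-1})$, with
\begin{equation}
\label{eq:pred}
\hat p_\beta(a|x^t,y^{i-1})=\frac{k_a+\beta}{m+2\beta},\qquad a\in\{0,1\}.
\end{equation}
Here $m=t+i-1$ is the number of symbols in $(x^t,y^{i-1})$, and $k_a$ of them are equal to $a$.

We need two identities for the binomial distribution. The weights $b_{m,k}(u)=\binom mk u^k(1-u)^{m-k}$, taken to be zero unless $0\leq k\leq m$, satisfy $b_{m,k}'=m(b_{m-1,k-1}-b_{m-1,k})$ and $mu\,b_{m-1,k-1}=k\,b_{m,k}$. Hence, for $m\geq1$ and any function $f$,
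\begin{align}
\frac{d}{du}\E_{m,u}[f(K)]&=m\,\E_{m-1,u}[f(K+1)-f(K)],\label{eq:diff}\\
mu\,\E_{m-1,u}[f(K)]&=\E_{m,u}[Kf(K-1)],\label{eq:shift}
\end{align}
where $Kf(K-1)$ is read as zero when $K=0$. For $f(k)=\frac1{k+1}$, the right-hand side of \eqref{eq:shift} is at most one. Replacing $m$ by $m+1$, we get for $u>0$
\begin{equation}
\label{eq:inverse}
\E_{m,u}\left[\frac1{K+1}\right]\leq\frac1{(m+1)u}.
\end{equation}
This is the only probabilistic inequality that we use.

\begin{thm}
\label{thm:main}
Let $\beta>0$ and $0<\delta<\frac12$. For all $n,\ell\geq1$ and all $\theta\in\Theta=[\delta,1-\delta]$,
\begin{equation}
\label{eq:main}
R(\hat p_\beta,\theta)=\frac12\log\frac{t+\ell}{t}+O\left(\frac1{\delta nt}\right).
\end{equation}
In particular, as $n\to\infty$ with any choice of $\ell=\ell(n)$,
\begin{equation}
\label{eq:max}
\max_{\Theta}R(\hat p_\beta,\theta)=\frac12\log\left(1+\frac1n\right)+o\left(\frac1{n\ell}\right).
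\end{equation}
\end{thm}

\begin{IEEEproof}
For $m\geq1$ and $0<u\leq1$, let
\begin{equation}
F_m(u)=\E_{m,u}\left[\log\frac{(m+\beta)u}{K+\beta}\right],
\end{equation}
and note that $F_m(1)=0$. Each test symbol is independent of the $m$ symbols before it, so \eqref{eq:pred} gives $R(\hat p_\beta,\theta)=\sum_{m=t}^{t+\ell-1}\rho_m$, where
\begin{equation}
\label{eq:rho}
\rho_m=\log\frac{m+2\beta}{m+\beta}+\theta F_m(\theta)+(1-\theta)F_m(1-\theta).
\end{equation}

We first differentiate $F_m$. By \eqref{eq:diff},
\begin{equation}
F_m'(u)=\frac1u-m\,\E_{m-1,u}\left[\log\left(1+\frac1{K+\beta}\right)\right].
\end{equation}
Multiply by $(m+1)u^2$. The first term becomes $\E_{m+1,u}[K]$, and applying \eqref{eq:shift} twice to the second yields
\begin{equation}
\label{eq:key}
(m+1)u^2F_m'(u)=\E_{m+1,u}[h(K)],
\end{equation}
where $h(0)=0$, $h(1)=1$ and, for $k\geq2$,
\begin{equation}
h(k)=k-k(k-1)\log\left(1+\frac1{k-2+\beta}\right).
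\end{equation}

The function $h$ tends to a constant. Indeed, for $k\geq2$ and $x=k-2+\beta$,
\begin{align}
h(k)&=k-\left(x^2+(3-2\beta)x+O(1)\right)\notag\\
&\hspace{6em}\cdot\left(\frac1x-\frac1{2x^2}+O\left(\frac1{x^3}\right)\right)\notag\\
&=\beta-\frac12+O\left(\frac1{k+1}\right).\label{eq:h}
\end{align}
The last line also holds for $k=0,1$ once the constant is enlarged. By \eqref{eq:inverse}, the right-hand side of \eqref{eq:key} is therefore $\beta-\frac12+O(\frac1{mu})$.

We now integrate back from $u=1$. For any $0<v\leq1$, we have $\frac1u\leq\frac1v$ on $[v,1]$ and $v\int_v^1u^{-2}du=1-v$, so
\begin{align}
vF_m(v)&=-\frac{v}{m+1}\int_v^1\E_{m+1,u}[h(K)]\,\frac{du}{u^2}\notag\\
&=\frac{(1-v)(\frac12-\beta)}{m+1}+O\left(\frac1{vm^2}\right).\label{eq:F}
\end{align}

Insert this into \eqref{eq:rho} with $v=\theta$ and $v=1-\theta$. The two factors $1-v$ add up to one, and the first term of \eqref{eq:rho} is $\frac\beta{m+1}+O(m^{-2})$. Thus $\beta$ cancels, and
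\begin{align}
\rho_m&=\frac1{2(m+1)}+O\left(\frac1{\delta m^2}\right)\notag\\
&=\frac12\log\frac{m+1}{m}+O\left(\frac1{\delta m^2}\right).
\end{align}
In the sum over $t\leq m<t+\ell$, the logarithms telescope and the errors add up to $O(\frac{\ell}{\delta t^2})=O(\frac1{\delta nt})$. This proves \eqref{eq:main}. The error is uniform over $\Theta$, and $t$ times the error is $O(\frac1{\delta n})$, which proves \eqref{eq:max}.
\end{IEEEproof}

\emph{Remark.} The proof shows that \eqref{eq:max} remains true when $\delta$ shrinks with $n$, as long as $n\delta\to\infty$. For $\beta=\frac12$, the term that follows the logarithm in the expansion of \cite[Theorem~1]{reznik}, apart from the coding overhead, is
\begin{equation}
\frac{1-4\theta(1-\theta)}{24\,\theta(1-\theta)}\cdot\frac{\ell}{t(t+\ell)}.
\end{equation}
For small $\theta=\delta$, this has the same order as the error in \eqref{eq:main}.

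The first term of \eqref{eq:rho} is the next-symbol regret of a deterministic source. By itself, it gives the boundary result \cite[Theorem~2]{bg24}, in the form of \cite[Theorem~5]{bg26}.

\begin{thm}
\label{thm:boundary}
Let $\beta>0$ and $\theta\in\{0,1\}$. For all $n,\ell\geq1$,
\begin{equation}
R(\hat p_\beta,\theta)=\beta\log\frac{t+\ell}{t}+O\left(\frac1{nt}\right).
\end{equation}
\end{thm}
\begin{IEEEproof}
All symbols are equal, so the regret on the symbol that follows the first $m$ is $\log\frac{m+2\beta}{m+\beta}=\beta\log\frac{m+1}m+O(m^{-2})$. Summing over $t\leq m<t+\ell$ gives the claim.
\end{IEEEproof}

\section{Larger alphabets}
Estimate \eqref{eq:F} involves the count of one symbol at a time, so larger alphabets need no new analysis. Let $p_\theta$ generate i.i.d.\ symbols from $\{1,\dots,M\}$ with probabilities $\theta=(\theta_1,\dots,\theta_M)$. Define $\hat p_\beta$ as in \eqref{eq:pred}, with denominator $m+M\beta$. In this section, the implied constants depend on $\beta$ and $M$.

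\begin{thm}
Let $\beta,\delta>0$. Suppose that $\theta$ has exactly $s$ nonzero entries, each at least $\delta$, and let $c=\frac{s-1}2+(M-s)\beta$. For all $n,\ell\geq1$,
\begin{equation}
R(\hat p_\beta,\theta)=c\log\frac{t+\ell}{t}+O\left(\frac1{\delta nt}\right).
\end{equation}
\end{thm}
\begin{IEEEproof}
Among $m$ symbols, the count of $a$ is $\mathrm{Binomial}(m,\theta_a)$. Hence \eqref{eq:rho} becomes
\begin{equation}
\rho_m=\log\frac{m+M\beta}{m+\beta}+\sum_{a:\,\theta_a>0}\theta_aF_m(\theta_a).
\end{equation}
Apply \eqref{eq:F} to each term of the sum. The factors $1-\theta_a$ add up to $s-1$, so
\begin{align}
\rho_m&=\frac{(M-1)\beta+(s-1)(\frac12-\beta)}{m+1}+O\left(\frac1{\delta m^2}\right)\notag\\
&=c\log\frac{m+1}m+O\left(\frac1{\delta m^2}\right).
\end{align}
Summing over $t\leq m<t+\ell$ completes the proof.
\end{IEEEproof}

Each free parameter of the face of the simplex that contains $\theta$ thus contributes $\frac12$ to the coefficient, and each absent symbol contributes $\beta$. Theorems \ref{thm:main} and \ref{thm:boundary} are the two cases that arise for $M=2$.

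\begin{thebibliography}{99}

\bibitem{merhav}
N.~Merhav and M.~Feder, ``Universal prediction,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~6, pp. 2124--2147, 1998.

\bibitem{bg24}
M.~Bondaschi and M.~Gastpar, ``Batch universal prediction,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory (ISIT)}, 2024, arXiv:2402.03901.

\bibitem{kt}
R.~E. Krichevsky and V.~K. Trofimov, ``The performance of universal encoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, no.~2, pp. 199--207, 1981.

\bibitem{rs}
Y.~A. Reznik and W.~Szpankowski, ``Asymptotic average redundancy of adaptive block codes,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory (ISIT)}, 2003, p.~79.

\bibitem{reznik}
Y.~A. Reznik, ``Practical binary adaptive block coder,'' arXiv:cs/0701079, 2007.

\bibitem{flajolet}
P.~Flajolet, ``Singularity analysis and asymptotics of Bernoulli sums,'' \emph{Theoret. Comput. Sci.}, vol. 215, pp. 371--381, 1999.

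\bibitem{xie}
Q.~Xie and A.~R. Barron, ``Minimax redundancy for the class of memoryless sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~2, pp. 646--657, 1997.

\bibitem{bg26}
M.~Bondaschi and M.~Gastpar, ``Batch universal prediction via conditional additive smoothing,'' arXiv:2610.41859, 2026.

\bibitem{krichevsky}
R.~E. Krichevskiy, ``Laplace's law of succession and universal encoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~1, pp. 296--303, 1998.

\bibitem{braess}
D.~Braess and T.~Sauer, ``Bernstein polynomials and learning theory,'' \emph{J. Approx. Theory}, vol. 128, no.~2, pp. 187--206, 2004.

\bibitem{adell}
J.~A. Adell, A.~Lekuona, and Y.~Yu, ``Sharp bounds on the entropy of the Poisson law and related quantities,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~5, pp. 2299--2306, 2010.

\bibitem{knuth}
D.~E. Knuth, \emph{The Art of Computer Programming, Vol.~1: Fundamental Algorithms}, 3rd~ed. Reading, MA: Addison-Wesley, 1997.

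\bibitem{mesner}
O.~C. Mesner, ``The harmonic entropy estimator: Minimax optimality and semiparametric efficiency for infinite alphabets,'' arXiv:2505.20153, 2025.

\end{thebibliography}
\end{document}
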